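\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}

\title{The Deterministic Identification Capacity Region\\ of Memoryless Broadcast Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Deterministic identification (DI) is studied over memoryless broadcast channels with finitely many receivers, under an input constraint, for maximal error and in the exponential scale. The channel may depend on an arbitrarily varying state from a finite set, provided that the sender knows the state sequence in advance. The DI capacity region is shown to equal the zero-error transmission region of a \emph{noiseless} channel, which tells each receiver the row of its channel matrix that is in use. For private messages this yields a single-letter formula with a strong converse. Without states, it is the Marton--Pinsker region of the rows. The input and output alphabets are arbitrary, and neither degradedness nor linear independence of the rows is assumed. The main tool is a side message of arbitrarily small rate that lets a receiver estimate any blockwise average of the row sequence. It also determines the DI capacity of an unconstrained arbitrarily varying channel with finitely many inputs and states, when the Kiefer--Wolfowitz condition holds and the states reach the sender with a sublinear delay.
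\end{abstract}

\section{Introduction}

A receiver in Shannon's model \cite{S48} must reconstruct the message. In identification \cite{J85,AD89}, it holds one candidate, unknown to the sender, and must decide whether that candidate was sent. With a randomized encoder, the number of messages is doubly exponential in the block length, and the rate in that scale is the Shannon capacity \cite{AD89}. Noise thus costs as much as it does in transmission.

Deterministic identification (DI) behaves differently. Over a discrete memoryless channel (DMC) only exponentially many messages can be identified, but the capacity is the logarithm of the number of distinct rows of the channel matrix, however close those rows are \cite{J85,AD89,AN99}. Salariseddigh, Pereg, Boche, and Deppe \cite{SPBD} gave a full proof and included an input constraint. They showed that the capacity is the largest admissible input entropy once identical rows have been merged, and that it is infinite for the Gaussian channel. On a single link, then, DI performs as though the receiver could see which row was used. This raises the question of whether noise is irrelevant to DI as a general principle, or only when every message has a single codeword.

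Much of the subsequent work has refined the single-link picture. It has treated the $2^{Rn\log n}$ scale for continuous inputs \cite{CDBW24,CDBW26} and the tradeoff between rate and reliability \cite{CDBW25,LYYMH26}. For the multiple-access channel, Rosenberger et al.\ \cite{RIDF23} studied inner and outer bounds. For the arbitrarily varying channel (AVC), Ahlswede and Cai \cite{AN99} gave a lower bound and observed that the problem contains Shannon's zero-error problem. Identification over the broadcast channel has been studied in the double-exponential scale, either with a randomized encoder or with errors averaged over the other receiver's message, which then serves as a random seed \cite{A08,BL17,BI27}. We are not aware of an earlier determination of the region for a deterministic encoder and maximal error, even with two receivers.

In this paper we prove the principle for broadcast channels. We allow an input constraint, any assignment of messages to receivers, and an arbitrarily varying state from a finite set that the sender knows in advance. Let $Z_k=W_k(\cdot|X,S)$ be the row of receiver $k$ that is selected by the input $X$ and the state $S$. We show that, in the exponential scale, the DI capacity region is the zero-error transmission region of the noiseless channel $(X,S)\mapsto(Z_1,\ldots,Z_K)$, and we evaluate that region for private messages. In the absence of states, it is the closure of the set of rates that satisfy
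\begin{align}
\label{Eq.Intro}
\sum_{k\in J}R_k\leq H\big((Z_k)_{k\in J}\big)\quad\text{for all } J\subseteq\{1,\ldots,K\}
\end{align}
for some finitely supported input distribution that meets the constraint. By comparison, no single-letter formula is known for transmission over a general broadcast channel with two receivers.

The converse is elementary, and the difficulty lies in the direct part. A message now owns many codewords, one for each value of the other messages and of the states. A test that accepts all of their output distributions also accepts every mixture of them, and mixtures of distinct rows may coincide. As a result, an optimal code for the noiseless channel can be useless on the noisy one, whatever its Hamming distance (see Example~\ref{Ex.Dirty}).

We overcome this by giving the receiver several independent looks at every letter without repeating it. The positions are arranged in affine planes, and the sender reports the composition of the row sequence on each line in a few directions. This takes an arbitrarily small rate. By subtracting the noisy observations at the other points of a line from the exact line total, the receiver obtains an unbiased estimate of a number that labels the row at the remaining point. Different lines give independent estimates, so that products of estimates are unbiased as well. Lagrange interpolation then produces an unbiased estimate of \emph{any} function of a block of rows. In particular, the receiver can estimate how often a noiseless decoder would disagree with its candidate.

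The same method applies when the sender learns the states only after the fact. For the AVC of Ahlswede and Cai under the Kiefer--Wolfowitz condition, we show that state information with any sublinear delay makes the DI capacity equal to the logarithm of a fractional packing number.

Several ingredients are classical. Checks that meet in a single position go back to threshold decoding \cite{M63} and underlie storage codes with availability \cite{RPDV16}. Estimating a polynomial by a product of independent samples is standard \cite{H46}. We also use an outer code of small relative distance as in \cite{J85,SPBD}, quantization index modulation \cite{CW01}, and random binning \cite{KT74,M77,P78}. The new step is to use real-valued checks to undo a channel whose matrix cannot be inverted.

\section{Definitions and Related Works}

\subsection{Notation}
We write $[N]=\{1,\ldots,N\}$ and $x^n=(x_1,\ldots,x_n)$. Logarithms are to the base $2$, and $\exp$ is to the base $e$. The binary entropy function is $H_2$, and $\one\{\cdot\}$ is an indicator. For $J\subseteq[K]$ we put $R(J)=\sum_{k\in J}R_k$ and $Z_J=(Z_k)_{k\in J}$.

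\subsection{Channel Description}
A broadcast channel $\W$ consists of an arbitrary input set $\X$, a finite state set $\cS$, and measurable output spaces $\Y_1,\ldots,\Y_K$, together with a probability measure $W_k(\cdot|x,s)$ on $\Y_k$ for all $k$, $x$, and $s$. We call these measures the \emph{rows} of receiver $k$. The channel is memoryless, so that receiver $k$ observes a sequence with law
\begin{align}
W_k^n(\cdot|x^n,s^n)=\bigotimes_{t=1}^n W_k(\cdot|x_t,s_t).
\end{align}
The joint law of the outputs of different receivers plays no role. The case $|\cS|=1$ is the ordinary broadcast channel.

We are given a cost function $\phi:\X\to[0,\infty)$ and a level $A>0$, and inputs must satisfy
\begin{align}
\label{Eq.Cost}
\frac1n\sum_{t=1}^n\phi(x_t)\leq A.
\end{align}
As in \cite{SPBD}, we assume throughout that some letter $x_0$ has $\phi(x_0)=0$. The unconstrained channel corresponds to $\phi\equiv0$.

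\subsection{Coding}
The sender has $L$ messages. A surjective map $d:[K]\to[L]$ specifies that receiver $k$ is concerned with message number $d(k)$. A terminal that is concerned with several messages is represented by several receivers with the same rows. We speak of \emph{private messages} when $L=K$ and $d(k)=k$.

\begin{definition}
\label{Def.Code}
An $(N_1,\ldots,N_L,n,\lambda_1,\lambda_2)$ DI code consists of an encoder
\begin{align}
f:[N_1]\times\cdots\times[N_L]\times\cS^n\to\X^n,
\end{align}
all of whose values satisfy \eqref{Eq.Cost}, and measurable sets $\D_{k,j}\subseteq\Y_k^n$ for $k\in[K]$ and $j\in[N_{d(k)}]$. For every receiver $k$, every message tuple $\mathbf i=(i_1,\ldots,i_L)$, every $s^n$, and every $j\neq i_{d(k)}$, we require
\begin{align}
W_k^n\big(\D_{k,i_{d(k)}}^c\,\big|\,f(\mathbf i,s^n),s^n\big)&\leq\lambda_1&&\text{(type I error)},\label{Eq.I}\\
W_k^n\big(\D_{k,j}\,\big|\,f(\mathbf i,s^n),s^n\big)&\leq\lambda_2&&\text{(type II error)}.\label{Eq.II}
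\end{align}
A tuple $R\in[0,\infty)^L$ is achievable if, for all $\lambda_1,\lambda_2>0$ and all sufficiently large $n$, there is such a code with $N_l\geq2^{nR_l}$ for every $l$. The DI capacity region $\mathbb C_{DI}(\W)$ is the closure of the set of achievable tuples.
\end{definition}

A receiver knows neither the states nor the other messages. Since the errors are bounded for every value of both, neither can serve as a source of randomness. When $L=1$, we identify the region with its supremum, the DI capacity.

\subsection{Related Work}
Our starting point is the following result for one receiver and no states.

\begin{theorem}[see \cite{SPBD}]
\label{Th.Source}
Let $\W$ be a DMC, and let $\X_r$ contain one cheapest letter for each distinct row. The DI capacity is the maximum of $H(X)$ over the distributions on $\X_r$ with $\E\phi(X)\leq A$. The DI capacity of the power-constrained Gaussian channel is infinite.
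\end{theorem}

For transmission, Marton \cite{M77} and Pinsker \cite{P78} showed that the private-message region of a finite broadcast channel whose outputs $Z_k$ are functions of the input is described by \eqref{Eq.Intro}. A zero-error treatment for two receivers appears in \cite{QCP26}. Transmission with states known to the sender was studied in \cite{KT74,GP80,A86}. Our proofs do not rely on these capacity theorems.

We use two standard bounds repeatedly. By Hoeffding's inequality \cite{H63}, the average of $N$ independent random variables with values in an interval of length $a$ exceeds its mean by $\tau$ or more with probability at most $\exp(-2N\tau^2/a^2)$, and the same holds for the lower tail. By the Gilbert bound, for $0<\delta\leq\frac12$ there is a code in $[M]^m$ with minimum Hamming distance at least $\delta m$ and size at least
\begin{align}
\label{Eq.Gilbert}
M^{(1-\delta)m}\,2^{-mH_2(\delta)}.
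\end{align}

\section{Main Results -- Broadcast Channel}

\subsection{Channel Reduction}
In \cite{SPBD}, input letters with identical rows are merged. This cannot be done here, since two letters may look the same to one receiver and different to another. We therefore keep the inputs and replace each output by the row itself.

\begin{definition}[Row channel]
\label{Def.Row}
Let $\Z_k$ be the set of distinct rows of receiver $k$, and put $\zeta_k(x,s)=W_k(\cdot|x,s)\in\Z_k$. The \emph{row channel} $\W^\circ$ is the noiseless broadcast channel in which receiver $k$ observes $\zeta_k(x,s)$. We write $\zeta_k^\nu$ for this map applied letter by letter to sequences of length $\nu$.

An $(M_1,\ldots,M_L,\nu)$ \emph{zero-error code} for $\W^\circ$ consists of an encoder $f^\circ:[M_1]\times\cdots\times[M_L]\times\cS^\nu\to\X^\nu$, whose values have average cost at most $A$, and decoders $g_k:\Z_k^\nu\to[M_{d(k)}]$, such that
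\begin{align}
\label{Eq.Zero}
g_k\big(\zeta_k^\nu(f^\circ(\mathbf w,s^\nu),s^\nu)\big)=w_{d(k)}\quad\text{for all } k,\ \mathbf w,\ s^\nu.
\end{align}
The region $\mathbb C_0(\W^\circ)$ is the closure of the set of $R\in[0,\infty)^L$ for which some zero-error code has $\frac1\nu\log M_l\geq R_l$ for every $l$.
\end{definition}

\subsection{Capacity Theorems}
Our main result states that the noise has no effect on the DI capacity region.

\begin{theorem}
\label{Th.Main}
Let $\W$ be a memoryless broadcast channel with a finite state set, whose state sequence is known in advance to the sender, and with input constraint \eqref{Eq.Cost}. For every assignment $d$ of messages to receivers,
\begin{align}
\mathbb C_{DI}(\W)=\mathbb C_0(\W^\circ).
\end{align}
More precisely, the following hold.
\begin{enumerate}
\item For every $R\in\mathbb C_0(\W^\circ)$ and $\eps>0$ there is a $c>0$ such that, for all sufficiently large $n$, there is a DI code with $N_l\geq2^{n(R_l-\eps)}$ for every $l$ and $\lambda_1,\lambda_2\leq2^{-cn}$.
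\item Every DI code with $\lambda_1+\lambda_2<1$, of any length $n$, satisfies $(\frac1n\log N_l)_{l\in[L]}\in\mathbb C_0(\W^\circ)$.
\end{enumerate}
\end{theorem}

Part 1 is proved in Subsection~\ref{Sub.Ach} and part 2 in Subsection~\ref{Sub.Conv}.

For private messages the region has a single-letter form. Let $Q$ be a distribution on $\cS$. For a finitely supported conditional distribution $P_{X|S}$, let $(S,X)\sim Q\times P_{X|S}$ and $Z_k=\zeta_k(X,S)$. Define $\cR(Q)$ as the closure of
\begin{align}
\bigcup_{P_{X|S}\,:\;\E\phi(X)\leq A}\Big\{R\in[0,\infty)^K:\ R(J)\leq H(Z_J|S)\ \text{ for all } J\subseteq[K]\Big\}.
\end{align}

\begin{theorem}
\label{Th.Single}
In the setting of Theorem~\ref{Th.Main} with private messages,
\begin{align}
\mathbb C_{DI}(\W)=\bigcap_{Q}\cR(Q).
\end{align}
\end{theorem}

Given Theorem~\ref{Th.Main}, this is a statement about the noiseless channel $\W^\circ$. It is proved in the Appendix.

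\begin{corollary}
\label{Co.Cases}
Without states, the DI capacity region for private messages is the closure of the set described by \eqref{Eq.Intro}. For one receiver, a finite input set, no input constraint, and states known in advance to the sender,
\begin{align}
\label{Eq.MinRow}
\mathbb C_{DI}(\W)=\min_{s\in\cS}\ \log\big|\{W(\cdot|x,s):x\in\X\}\big|.
\end{align}
\end{corollary}

The first claim is the case $|\cS|=1$. For the second, the maximum of $H(Z|S)$ is the $Q$-average of the logarithms in \eqref{Eq.MinRow}, and this average is smallest at a point mass. For $K=|\cS|=1$, Theorem~\ref{Th.Single} gives both parts of Theorem~\ref{Th.Source}. Indeed, all rows of the Gaussian channel are distinct, and $H(X)$ is unbounded under a power constraint.

\begin{example}
Let $\X=\{0,1,2\}$. Receiver 1 observes $\one\{x=1\}$ and receiver 2 observes $\one\{x=2\}$, each through a binary symmetric channel whose crossover probability is not $\frac12$. This is a noisy Blackwell channel. Its DI capacity region is the union over all $P$ of the nonnegative pairs with
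\begin{align}
R_1\leq H_2(P(1)),\qquad R_2\leq H_2(P(2)),\qquad R_1+R_2\leq H(P).
\end{align}
The largest sum rate is $\log3$ at every such noise level, whereas time division between optimal single-user DI codes gives $1$.
\end{example}

The next example shows why a good code for $\W^\circ$ is not enough by itself.

\begin{example}
\label{Ex.Dirty}
Let $q\geq2$, $\X=\{0,\ldots,q-1\}$, $\cS=\{0,\ldots,2q-1\}$, and $\Y=\{0,1\}$, with
\begin{align}
W(1|x,s)=\frac{x+s}{3q}.
\end{align}
By \eqref{Eq.MinRow}, the DI capacity is $\log q$, although each output is a single bit. On the row channel this rate is attained by conveying a letter $w\in\{0,\ldots,q-1\}$ through the input $x$ with $x+s\equiv w\pmod q$.

On the noisy channel, this rule alone fails completely. The states $s=w$ and $s=w+q$ both lead to $x=0$. If they are chosen with probabilities $w/q$ and $1-w/q$, the output is Bernoulli$(\frac13)$ for every $w$. Every word $w^n$ can thus be made to produce the same output law. Hence $\lambda_1+\lambda_2\geq1$ for every set of two or more words, regardless of their compositions and distances.
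\end{example}

\subsection{Achievability Proof}
\label{Sub.Ach}
We begin by labeling rows with real numbers. Let $\Z$ be a finite set of at least two distinct probability measures on a measurable space $\Y$.

\begin{lemma}
\label{Lem.Stat}
There is a measurable function $\psi:\Y\to[0,1]$ for which the means $\mu(z)=\int\psi\,dz$, $z\in\Z$, are all different.
\end{lemma}

\begin{proof}
Let $r=\binom{|\Z|}{2}$, and choose events $E_1,\ldots,E_r$ such that each pair of measures differs on one of them. Put $\psi=\sum_i\theta_i\one_{E_i}$ with $\theta\in(0,1/r)^r$. For $z\neq z'$, the difference $\mu(z)-\mu(z')$ is a nonzero linear form in $\theta$. It suffices to take $\theta$ outside finitely many hyperplanes.
\end{proof}

We fix such a function and put $\gamma=\min_{z\neq z'}|\mu(z)-\mu(z')|>0$.

\subsection*{The Sketch}
The following lemma is the core of the proof. The map $\sigma$, which we call the \emph{sketch}, does not depend on the functions $F_t$. This matters because the sender does not know the receiver's candidate.

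\begin{lemma}
\label{Lem.Sketch}
Let $\nu\geq1$ and $q\geq|\Z|$ be integers, and let $p\geq q$ be a prime. Put $B=q^\nu(p/\gamma)^{q\nu}$. For an integer $G\geq1$, put
\begin{align}
\label{Eq.beta}
m=Gp^2,\qquad\beta=G\nu p\,q^2\lceil\log(p+1)\rceil.
\end{align}
There is a map $\sigma:(\Z^\nu)^m\to\{0,1\}^\beta$ with the following property. For all functions $F_1,\ldots,F_m:\Z^\nu\to[0,1]$, there is a measurable estimator $\widehat F:\Y^{\nu m}\times\{0,1\}^\beta\to\mathbb R$ such that
\begin{align}
\label{Eq.Est}
\Pr\left(\Big|\widehat F\big(\mathbf Y,\sigma(\mathbf z)\big)-\frac1m\sum_{t=1}^mF_t(z_t)\Big|\geq\tau\right)\leq2\exp\Big(-\frac{G\tau^2}{2B^2}\Big)
\end{align}
for every $\tau>0$ and every $\mathbf z=(z_1,\ldots,z_m)\in(\Z^\nu)^m$. Here $z_t=(z_{t,1},\ldots,z_{t,\nu})$, and $\mathbf Y$ has independent entries $Y_{t,u}\sim z_{t,u}$.
\end{lemma}

\begin{proof}
Split the $m$ blocks into $G$ groups of size $p^2$. We first consider one group, and index its blocks by the points $v$ of the plane $\mathbb F_p^2$. Assign distinct slopes $\eta_a\in\mathbb F_p$ to the elements $a\in\Z$, and let
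\begin{align}
\ell(v,a)=\{v+(r,\eta_ar):r\in\mathbb F_p\}
\end{align}
be the line through $v$ with slope $\eta_a$. There are at most $qp$ such lines. For fixed $v$, the punctured lines $\ell(v,a)\setminus\{v\}$, $a\in\Z$, are pairwise disjoint.

For every coordinate $u\in[\nu]$ and each of these lines $\ell$, the sketch records how often each element of $\Z$ occurs among $z_{v,u}$, $v\in\ell$. Each count lies in $\{0,\ldots,p\}$, so that $\beta$ bits suffice for all $G$ groups.

Define
\begin{align}
U_{v,u,a}=\sum_{v'\in\ell(v,a)}\mu(z_{v',u})\;-\sum_{v'\in\ell(v,a)\setminus\{v\}}\psi(Y_{v',u}).
\end{align}
The first sum is determined by the sketch and the second by the outputs. Equivalently,
\begin{align}
\label{Eq.U}
U_{v,u,a}=\mu(z_{v,u})+\sum_{v'\in\ell(v,a)\setminus\{v\}}\big(\mu(z_{v',u})-\psi(Y_{v',u})\big).
\end{align}
Hence $\E U_{v,u,a}=\mu(z_{v,u})$ and $|U_{v,u,a}-\mu(a)|\leq p$. Moreover, for fixed $v$, the variables $U_{v,u,a}$ with $(u,a)\in[\nu]\times\Z$ depend on pairwise disjoint sets of outputs. They are therefore independent.

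For $h=(h_1,\ldots,h_\nu)\in\Z^\nu$, let
\begin{align}
I_v(h)=\prod_{u=1}^\nu\ \prod_{a\in\Z\setminus\{h_u\}}\frac{U_{v,u,a}-\mu(a)}{\mu(h_u)-\mu(a)}.
\end{align}
Each pair $(u,a)$ occurs at most once, so the expectation factorizes:
\begin{align}
\E I_v(h)=\prod_{u=1}^\nu\ \prod_{a\in\Z\setminus\{h_u\}}\frac{\mu(z_{v,u})-\mu(a)}{\mu(h_u)-\mu(a)}=\one\{z_v=h\}.
\end{align}
Indeed, if $z_v=h$ then every factor is $1$, and if $z_{v,u}\neq h_u$ then the factor with $a=z_{v,u}$ is $0$. It follows that
\begin{align}
\widehat F_v=\sum_{h\in\Z^\nu}F_v(h)\,I_v(h)
\end{align}
has mean $F_v(z_v)$. Every factor of $I_v(h)$ is at most $p/\gamma$ in absolute value, and so $|\widehat F_v|\leq B$.

Let $\widehat F$ be the average of the $\widehat F_v$ over all blocks of all groups, and set it to zero on strings that are not sketches. The estimates within a group are dependent, but the $G$ group averages are independent and lie in $[-B,B]$. Hoeffding's inequality gives \eqref{Eq.Est}.
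\end{proof}

\subsection*{Conveying the Sketch}
The sketch must be decoded in the ordinary sense, for every state sequence. Any positive rate is enough.

\begin{lemma}
\label{Lem.Link}
Consider one receiver and a finite set of input letters, and let $\Z$ be the resulting set of rows. Suppose that in every state two of these letters have different rows. Then there is a $b_0$ such that, for all integers $b\geq b_0$ and $\beta\geq1$, a sender who knows the states in advance can convey $\beta$ bits in $6b\beta$ channel uses, using only these letters. The error probability is at most $\exp(-\beta/32)$ for every bit string and every state sequence.
\end{lemma}

\begin{proof}
\emph{Step 1: one bit.} In state $s$ the sender can choose between two rows whose means satisfy $\mu^+_s\geq\mu^-_s+\gamma$. Let $b$ be so large that $1/b\leq\gamma/8$ and $2\exp(-b\gamma^2/32)\leq\frac1{16}$. Given the states $s^b$, consider
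\begin{align}
a_r=\frac1b\Big(\sum_{t\leq r}\mu^+_{s_t}+\sum_{t>r}\mu^-_{s_t}\Big),\qquad r=0,\ldots,b.
\end{align}
This sequence increases in steps of at most $1/b$, and $a_b-a_0\geq\gamma$. The interval $[a_0,a_b]$ therefore meets both $\Lambda_0=\gamma\mathbb Z$ and $\Lambda_1=\gamma(\mathbb Z+\frac12)$. To send a bit $\xi$, the sender takes the first $r$ for which $a_r$ is within $\gamma/8$ of $\Lambda_\xi$, and uses the corresponding rows.

The receiver computes $\frac1b\sum_t\psi(Y_t)$ and chooses the nearer of the two sets. These sets are $\gamma/2$ apart, so the decision is correct unless the average deviates from its mean $a_r$ by at least $\gamma/8$. That has probability at most $2\exp(-b\gamma^2/32)\leq\frac1{16}$.

\emph{Step 2: many bits.} The binary Gilbert bound gives a code of length $N=6\beta$, distance at least $N/4$, and size at least $2^{N(1-H_2(1/4))}\geq2^\beta$. Send each bit of a codeword by Step 1. For a fixed codeword and fixed states, the bit errors are independent, each with probability at most $\frac1{16}$. Minimum-distance decoding fails only if there are at least $N/8$ bit errors. This has probability at most $\exp(-N/128)\leq\exp(-\beta/32)$.
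\end{proof}

\subsection*{The Codebook}
Let $R\in\mathbb C_0(\W^\circ)$ and $\eps>0$. Fix a zero-error code $(f^\circ,g_1,\ldots,g_K)$ with $\frac1\nu\log M_l\geq R_l-\eps/2$ for every $l$. We refer to it as the inner code. Its encoder has a finite domain, so it uses only a finite set $\X'\subseteq\X$ of letters. Let
\begin{align}
\Z_k'=\zeta_k(\X'\times\cS),\qquad q=\max_k|\Z_k'|,\qquad\phi^*=\max_{x\in\X'}\phi(x).
\end{align}

If $M_l=1$, we take $N_l=1$, and the receivers of this message always accept. Call the other receivers \emph{active}, and assume that there is at least one, as otherwise there is nothing to prove. Every active receiver satisfies the hypothesis of Lemma~\ref{Lem.Link} with the letters $\X'$. Indeed, if all these letters had the same row in some state $s$, then \eqref{Eq.Zero} would fail for $s^\nu=(s,\ldots,s)$. Fix one value of $b$ that serves all active receivers. The numbers $q$, $\phi^*$, and $b$ depend only on the inner code.

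Let $0<\delta<\frac12$ and let $p\geq q$ be a prime, both to be specified below. Put
\begin{align}
\label{Eq.theta}
\theta_p=6bK\big(1+\lceil\phi^*/A\rceil\big)\,\frac{q^2\lceil\log(p+1)\rceil}{p},\qquad G=\Big\lfloor\frac{n}{\nu p^2(1+\theta_p)}\Big\rfloor,
\end{align}
and let $m$ and $\beta$ be given by \eqref{Eq.beta}. For each $l$ with $M_l\geq2$, choose an outer code
\begin{align}
\big\{(c_{l,1}(i),\ldots,c_{l,m}(i)):i\in[N_l]\big\}\subseteq[M_l]^m
\end{align}
with minimum distance at least $\delta m$ and with size as in \eqref{Eq.Gilbert}. If $M_l=1$, put $c_{l,t}(1)=1$.

\subsubsection*{Encoding}
Given $\mathbf i$ and $s^n$, the sender proceeds in three phases.
\begin{enumerate}
\item It sends $m$ blocks of length $\nu$. In block $t$ it applies $f^\circ$ to the symbols $(c_{1,t}(i_1),\ldots,c_{L,t}(i_L))$ and the states of that block.
\item For each active receiver $k$, it computes the row sequence $\mathbf z^{(k)}\in((\Z_k')^\nu)^m$ of the first phase and its sketch $\sigma_k(\mathbf z^{(k)})$ from Lemma~\ref{Lem.Sketch}. It conveys the sketch to that receiver in a separate slot, by Lemma~\ref{Lem.Link}.
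\item It fills the remaining positions with $x_0$.
\end{enumerate}
The first phase has length $n_1=\nu m$, and the second has length at most $n_2=6bK\beta$. By \eqref{Eq.beta} and \eqref{Eq.theta},
\begin{align}
n_1+\big(1+\lceil\phi^*/A\rceil\big)n_2=n_1(1+\theta_p)\leq n.
\end{align}
Thus the phases fit into the block, and the total cost is at most $An_1+\phi^*n_2\leq An$.

\subsubsection*{Decoding}
Suppose that an active receiver $k$ has the candidate $j$, and let $l=d(k)$. Define
\begin{align}
F_t(h)=\one\{g_k(h)\neq c_{l,t}(j)\},\qquad h\in(\Z_k')^\nu,\quad t\in[m].
\end{align}
The receiver decodes its sketch. It then evaluates the estimator $\widehat F$ of Lemma~\ref{Lem.Sketch} for these functions, using the decoded sketch and its outputs from the first phase. The set $\D_{k,j}$ consists of the output sequences for which $\widehat F<\delta/2$.

\subsection*{Error Analysis}
Fix $\mathbf i$ and $s^n$. Then $\mathbf z^{(k)}$ is a fixed sequence, and the outputs of receiver $k$ are independent. By \eqref{Eq.Zero}, we have $g_k(z^{(k)}_t)=c_{l,t}(i_l)$ in every block, whatever the other messages and the states are. Hence
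\begin{align}
\frac1m\sum_{t=1}^mF_t\big(z^{(k)}_t\big)=\frac1m\big|\{t:c_{l,t}(i_l)\neq c_{l,t}(j)\}\big|.
\end{align}
This equals $0$ if $j=i_l$, and is at least $\delta$ otherwise. A wrong decision therefore requires that the sketch be decoded incorrectly, or that the estimator with the true sketch be off by at least $\delta/2$. By Lemmas~\ref{Lem.Sketch} and~\ref{Lem.Link}, both error probabilities are at most
\begin{align}
\label{Eq.Error}
\exp\Big(-\frac{\beta}{32}\Big)+2\exp\Big(-\frac{G\delta^2}{8B^2}\Big),
\end{align}
where $B$ is the largest of the constants of the active receivers. For fixed $\delta$ and $p$, the constant $B$ does not depend on $n$, while $G$ and $\beta$ grow linearly in $n$. So \eqref{Eq.Error} is exponentially small.

Finally, $m/n\to1/(\nu(1+\theta_p))$, and \eqref{Eq.Gilbert} gives
\begin{align}
\label{Eq.Rate}
\liminf_{n\to\infty}\frac1n\log N_l\geq\frac{(1-\delta)\log M_l-H_2(\delta)}{\nu(1+\theta_p)}.
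\end{align}
Since $\theta_p\to0$ as $p\to\infty$, we can fix a small $\delta$ and a large $p$ for which the right-hand side exceeds $R_l-\eps$ for every $l$. This proves part 1 of Theorem~\ref{Th.Main}. \qed

\subsection{Converse Proof}
\label{Sub.Conv}
We apply the argument of \cite{SPBD} to row sequences in place of codewords.

\begin{lemma}
\label{Lem.Conv}
Consider a DI code with $\lambda_1+\lambda_2<1$. If $(\mathbf i,s^n)$ and $(\mathbf i',s'^n)$ produce the same row sequence at receiver $k$, then $i_{d(k)}=i'_{d(k)}$.
\end{lemma}

\begin{proof}
The two pairs produce the same output law $P$ at receiver $k$. If $i_{d(k)}\neq i'_{d(k)}$, then \eqref{Eq.I} for the first pair and \eqref{Eq.II} for the second give $1-\lambda_1\leq P(\D_{k,i_{d(k)}})\leq\lambda_2$. This contradicts $\lambda_1+\lambda_2<1$.
\end{proof}

Hence $i_{d(k)}$ is a function $g_k$ of the row sequence of receiver $k$. The encoder $f$ and these functions form an $(N_1,\ldots,N_L,n)$ zero-error code for $\W^\circ$. This proves part 2 and completes the proof of Theorem~\ref{Th.Main}. \qed

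\section{The Arbitrarily Varying Channel With Delayed States}
The sketch is sent after the letters that it describes. To compute it, the sender only needs to learn the states eventually. We now exploit this for the AVC of \cite{AN99}.

\subsection{Coding With Delayed States}
In this section there is one receiver, $\X$ and $\cS$ are finite, and there is no input constraint. Let $\Delta_n\geq1$ be an integer sequence. A DI code \emph{with delay} $\Delta_n$ is a code as in Definition~\ref{Def.Code} whose $t$-th input letter depends only on the message and on $s_1,\ldots,s_{t-\Delta_n}$. Achievable rates and capacity are defined as before.

Let $\Z$ be the set of all rows, and let $\Z(x)=\{\zeta(x,s):s\in\cS\}$. The channel satisfies the \emph{Kiefer--Wolfowitz condition} \cite{KW62} if
\begin{align}
\label{Eq.KW}
\operatorname{conv}\Z(x')\cap\operatorname{conv}\Z(x'')=\emptyset\quad\text{for some } x',x''\in\X.
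\end{align}
If the condition fails, a sender without state information cannot support even two messages with $\lambda_1+\lambda_2<1$, since independent random states can give any two codewords the same output law. Define the fractional packing number
\begin{align}
\label{Eq.alpha}
\alpha^*=\max\Big\{\sum_{x\in\X}a(x):\ a\geq0,\ \sum_{x\,:\,z\in\Z(x)}a(x)\leq1\ \text{ for all } z\in\Z\Big\}.
\end{align}

\subsection{Main Result -- Delayed States}

\begin{theorem}
\label{Th.Delay}
Consider an AVC with finite input and state sets and no input constraint that satisfies \eqref{Eq.KW}. If $1\leq\Delta_n=o(n)$, then its DI capacity with delay $\Delta_n$ is $\log\alpha^*$.
\end{theorem}

We use Shannon's theorem on zero-error transmission with feedback \cite{S56}. It concerns a finite channel in which the input $x$ may produce any output in a set $\Z(x)$, and in which two of these sets are disjoint. For every $\eps>0$, it provides $\nu$, a number of messages $M\geq2^{\nu(\log\alpha^*-\eps)}$, encoding maps $x_u=e_u(w,z^{u-1})$, and a decoder $g$, such that $g(z^\nu)=w$ whenever $z_u\in\Z(x_u)$ for all $u\in[\nu]$.

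\begin{proof}
\emph{Direct part.} By \eqref{Eq.KW}, the sets $\Z(x')$ and $\Z(x'')$ are disjoint, so Shannon's theorem applies. We use his code as the inner code in Subsection~\ref{Sub.Ach}, with $q=|\Z|$, and make two changes.

First, the $m$ inner blocks are interleaved. In round $u\in[\nu]$ the sender transmits the $u$-th letter of every block, followed by $\Delta_n$ arbitrary letters that the receiver ignores. When the next round begins, the sender knows the states, and hence the rows, of all inner letters sent so far. It can therefore evaluate $e_{u+1}$ in every block. After the last round it can compute the sketch.

Second, we replace Step 1 of Lemma~\ref{Lem.Link} by a rule that needs no state information. The rows span a finite-dimensional space of signed measures. The evaluations on events separate the points of this space, so they span its dual. Every linear functional on it is thus the integral of a simple function. The two hulls in \eqref{Eq.KW} are compact and can be strictly separated. After an affine rescaling, we obtain a function $\psi':\Y\to[0,1]$ and numbers $\tau$ and $\gamma'>0$ such that the mean of $\psi'$ is at most $\tau-\gamma'$ on $\Z(x')$ and at least $\tau+\gamma'$ on $\Z(x'')$. A bit is sent by repeating $x'$ or $x''$ for $b$ channel uses, and is decoded by comparing the average of $\psi'$ with $\tau$. For large $b$, the error probability is at most $\exp(-2b\gamma'^2)\leq\frac1{16}$ for all states. Step 2 of the lemma is unchanged.

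We define $G$ by \eqref{Eq.theta} with $n-\nu\Delta_n$ in place of $n$. For a fixed message and fixed states, the inputs are still deterministic and the outputs independent. Hence \eqref{Eq.Error} holds, and so does \eqref{Eq.Rate}, because $\nu\Delta_n=o(n)$. All rates below $\log\alpha^*$ are therefore achievable.

\emph{Converse.} By linear programming duality applied to \eqref{Eq.alpha}, there are weights $\omega(z)\geq0$ with $\sum_z\omega(z)=\alpha^*$ and $\sum_{z\in\Z(x)}\omega(z)\geq1$ for every $x$. Give a sequence $z^n$ the weight $\prod_t\omega(z_t)$. For each $x$ and each $z\in\Z(x)$, fix one state that produces $z$ from $x$.

Consider a code with $N$ messages and $\lambda_1+\lambda_2<1$, and fix a message. We build a tree of depth $n$. At each node, the states chosen so far determine the next input $x$. The node has one child for each $z\in\Z(x)$, reached by the state fixed for $(x,z)$. The leaves are distinct row sequences that this message can produce, and by induction on the depth their total weight is at least $1$. By Lemma~\ref{Lem.Conv}, different messages have disjoint sets of leaves. Since $\Z^n$ has total weight $(\alpha^*)^n$, we obtain $N\leq(\alpha^*)^n$.
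\end{proof}

\begin{example}
\label{Ex.Delay}
Let $q\geq3$, $\X=\{0,\ldots,q-1\}$, and $\cS=\Y=\{0,1\}$, with
\begin{align}
W(1|x,s)=\frac{x+s\,(q-\frac32)}{2q}.
\end{align}
All $2q$ rows are different, so $\alpha^*=q$. The hulls of two different letters are disjoint exactly for the pair $\{0,q-1\}$. By Theorem~\ref{Th.Delay}, the DI capacity with delayed states is $\log q$.

Without state information, any two codewords must show the pair $\{0,q-1\}$ at some position, as otherwise random states can give them the same output law. Different codewords thus have different sets of zero positions, and the capacity is at most $1$. Outdated state information can therefore raise the DI capacity by an arbitrarily large amount.
\end{example}

\section{Summary and Discussion}
We have shown that, for maximal error and in the exponential scale, the DI capacity region of a memoryless broadcast channel with finitely many states, known in advance to the sender, depends only on the costs and on which rows coincide. It equals the zero-error region of the noiseless row channel, and for private messages it has a single-letter form. The entropy formula of \cite{SPBD} is the one-receiver, one-state case of this equivalence.

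The method requires that the sender know the row sequence, at least after a delay. Some assumption of this kind is necessary. In Example~\ref{Ex.Delay}, the row channel carries $\log q$ bits per use even with an uninformed sender, while the DI capacity with such a sender is at most one bit. Our results do not settle the problem of Ahlswede and Cai with an uninformed sender. Nor do they cover multiple-access channels, where no single sender knows the rows.

Two further limitations should be noted. The constant $B$ grows quickly with the length of the inner code, so the error exponent in \eqref{Eq.Error} is positive but very small, and the construction is not intended for short blocks. Also, when the region is unbounded, as for Gaussian channels, our theorems do not describe the finer $2^{Rn\log n}$ scale of \cite{CDBW24,CDBW26}.

\appendix[Proof of Theorem~\ref{Th.Single}]
By Theorem~\ref{Th.Main}, it suffices to show that $\mathbb C_0(\W^\circ)=\bigcap_Q\cR(Q)$ for private messages. The argument is the binning method of \cite{KT74,M77,P78}, made uniform over all message tuples and state sequences.

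\subsection*{Outer Bound}
Fix a zero-error code and a distribution $Q$. Let the messages $V_1,\ldots,V_K$ be independent and uniform, and let $S^\nu$ be i.i.d.\ according to $Q$ and independent of them. Let $X^\nu$ be the input and $Z_k^\nu$ the row sequences. Let $T$ be uniform on $[\nu]$ and independent of everything else. Since $V_J$ is a function of $Z_J^\nu$,
\begin{align}
\sum_{k\in J}\log M_k=H(V_J|S^\nu)\leq H(Z_J^\nu|S^\nu)\leq\sum_{t=1}^\nu H(Z_{J,t}|S_t)\leq\nu H(Z_{J,T}|S_T).
\end{align}
Here $S_T\sim Q$, the variable $X_T$ takes finitely many values, $\E\phi(X_T)\leq A$, and $Z_{k,T}=\zeta_k(X_T,S_T)$. Thus the rates of the code, and all smaller nonnegative rates, lie in the closed set $\cR(Q)$.

\subsection*{Inner Bound}
Fix $R\in\bigcap_Q\cR(Q)$ and $\eps>0$.

\emph{Step 1: a finite alphabet.} For each $Q$ there is a finitely supported $P_{X|S}$ with
\begin{align}
\label{Eq.Strict}
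\E\phi(X)<A,\qquad H(Z_J|S)>R(J)-\eps/4\quad\text{for all } J.
\end{align}
This follows from the definition of $\cR(Q)$ after mixing in a small amount of the letter $x_0$. For fixed $P_{X|S}$, the left-hand sides are linear in $Q$, so \eqref{Eq.Strict} persists in a neighborhood of $Q$. By compactness, finitely many conditional distributions serve all $Q$. Let $\X'$ be the finite set consisting of their supports and $x_0$, and let $\Z_k'=\zeta_k(\X'\times\cS)$.

\emph{Step 2: type classes.} Let $s^\nu$ have type $Q$, and take one of these $P_{X|S}$ that satisfies \eqref{Eq.Strict} for $Q$. Consider the words $x^\nu$ in which, on the positions with state $s$, each letter $x\neq x_0$ occurs $\lfloor\nu Q(s)P_{X|S}(x|s)\rfloor$ times and $x_0$ fills the rest. These words have average cost at most $A$. Their joint type with $s^\nu$ is within $2|\cS||\X'|/\nu$ of $Q\times P_{X|S}$ in $\ell_1$ distance.

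For nonempty $J$, let $\T_J$ be the set of tuples $(\zeta_k^\nu(x^\nu,s^\nu))_{k\in J}$ produced by these words. It is a single orbit of the group of coordinate permutations that fix $s^\nu$, that is, a conditional type class. Its size is at least $(\nu+1)^{-|\cS||\X'|}2^{\nu H}$, where $H$ is the value of $H(Z_J|S)$ under the joint type \cite[Lem.~2.5]{CK11}. By \eqref{Eq.Strict} and the uniform continuity of entropy,
\begin{align}
\label{Eq.TJ}
|\T_J|\geq2^{\nu(R(J)-\eps/2)}
\end{align}
for all sufficiently large $\nu$, uniformly in $s^\nu$.

\emph{Step 3: binning.} Let $\cK=\{k:R_k>\eps\}$. Put $M_k=\lfloor2^{\nu(R_k-\eps)}\rfloor$ for $k\in\cK$, and $M_k=1$ otherwise. If $\cK$ is empty, the constant encoder is a zero-error code of these sizes. Otherwise, choose the values $g_k(h)\in[M_k]$, for $k\in\cK$ and $h\in(\Z_k')^\nu$, independently and uniformly. Define the decoders arbitrarily elsewhere.

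Fix $s^\nu$ and a message tuple $\mathbf w$. For $\mathbf h=(h_k)_{k\in\cK}\in\T_{\cK}$, let
\begin{align}
\chi_{\mathbf h}=\prod_{k\in\cK}\one\{g_k(h_k)=w_k\}.
\end{align}
Each $\chi_{\mathbf h}$ is a product of members of one family of independent Bernoulli variables. For such indicators, Janson's inequality \cite[Th.~2.14]{JLR00} gives
\begin{align}
\label{Eq.Janson}
\Pr\Big(\sum_{\mathbf h}\chi_{\mathbf h}=0\Big)\leq\exp\Big(-\frac{\kappa^2}{2\Gamma}\Big).
\end{align}
Here $\kappa=\sum_{\mathbf h}\E\chi_{\mathbf h}$, and $\Gamma$ is the sum of $\E[\chi_{\mathbf h}\chi_{\mathbf h'}]$ over all ordered pairs that share a factor, including those with $\mathbf h=\mathbf h'$.

Put $\pi=\prod_{k\in\cK}M_k^{-1}$, so that $\kappa=\pi|\T_{\cK}|$. If $h_k=h'_k$ holds exactly for $k\in J$, then $\E[\chi_{\mathbf h}\chi_{\mathbf h'}]=\pi^2\prod_{k\in J}M_k$. The projection $\T_{\cK}\to\T_J$ commutes with the permutations of Step 2, so its fibers have equal size. There are hence at most $|\T_{\cK}|^2/|\T_J|$ such pairs. By \eqref{Eq.TJ},
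\begin{align}
\frac{\Gamma}{\kappa^2}\leq\sum_{\emptyset\neq J\subseteq\cK}\frac{\prod_{k\in J}M_k}{|\T_J|}\leq2^K\,2^{-\nu\eps/2}.
\end{align}
The probability in \eqref{Eq.Janson} is therefore at most $\exp(-2^{\nu\eps/2-K-1})$.

The number of pairs $(\mathbf w,s^\nu)$ is only exponential in $\nu$. For large $\nu$, there is thus one choice of the decoders for which every pair has some $\mathbf h$ with $\chi_{\mathbf h}=1$. Let $f^\circ(\mathbf w,s^\nu)$ be a word from Step 2 that produces this $\mathbf h$. Then \eqref{Eq.Zero} and the input constraint hold. Letting $\nu\to\infty$ and then $\eps\to0$ shows that $R\in\mathbb C_0(\W^\circ)$. \qed

\end{document}
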